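\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mpt}{\operatorname{mid}}

\title{RoBART in Growing Dimension:\\
Sharp Posterior Contraction and Minimax Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RoBART is a Bayesian sum-of-trees model in which every tree has its own
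Haar-distributed rotation. Heo and Jeong showed that its posterior contracts at
a sum $\eps_n$ of componentwise anisotropic rates when the numbers of
predictors $p$, trees $T$, and components are fixed. They left growing $p$
open. We let all three grow, remove their condition on coordinate ranges, and
obtain the rate $\eps_n+p\sqrt{T\log n/n}$ for the same posterior. For fixed
$T$, the linear dependence on $p$ is sharp up to logarithms, although the
minimax cost of the unknown directions is at most $\sqrt{p\log n/n}$. In
particular, the posterior is consistent when $p^2\log n=o(n)$, and it can be
inconsistent at a fixed linear truth when $p\ge\sqrt n\log^2n$. Either
tempering the likelihood or adding one layer to the prior removes this loss.
For a fixed number of components, both give the minimax rate within a factor
$\sqrt{\log n}$ under any polynomial growth of $p$. For bounded designs and
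isotropic components of dimension at least two, the resulting rate is $\eps_n$
itself, even when $p$ is much larger than $n$.
\end{abstract}

\section{INTRODUCTION}

Bayesian additive regression trees (BART) build a regression function from
trees whose splits are parallel to the predictor axes \citep{CGM}. RoBART
\citep{HJ} rotates the predictors separately for each tree. A component that
depends on a few linear combinations of the predictors can then be estimated
at a rate governed by the number of those combinations. Theorem~1 of
\citet{HJ} proves this for fixed ambient dimension $p$, with constants that
depend on $p$.

Dimension reduction matters most when $p$ is large, and there the rotations
have a cost. The truth has $O(p)$ directional parameters per component, while
each tree has access to about $p^2/2$. A tree need not use all of them, so it
is not clear in advance which count governs the posterior.

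We show that the larger count does, in the worst case.
Theorem~\ref{thm:main} extends the result of \citet{HJ} to growing numbers of
predictors, trees, and components, with the additional term
$p\sqrt{T\log n/n}$. Theorem~\ref{thm:lower} constructs designs and linear
truths for which this term is attained up to logarithms. Together they place
the consistency threshold of RoBART at $p\approx\sqrt n$.

Theorem~\ref{thm:minimax} then removes the threshold. It applies to the
fractional posterior under the unchanged prior, and to the ordinary posterior
under a hierarchical prior. The additional term becomes the smaller of
$\sqrt{p\log n/n}$ and a quantity free of $p$. The second alternative comes
from the cutpoint grid of RoBART. The grid rescales with the data, so a row of
the rotation is useful even when it is only weakly correlated with a true
direction.

\section{RELATED WORK}

Contraction rates for axis-aligned Bayesian forests are given by \citet{RV},
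\citet{RS}, and \citet{LY}. \citet{JR} treat anisotropic and additive truths.
In this literature, large $p$ is handled by assuming that few predictors are
active. Here the true directions may involve all predictors. For RoBART, we
know of no contraction result beyond that of \citet{HJ}. From their
Supplement~B we take the use of one tree per component, the tree-size tail
bound, and the counting of routings by sign patterns.

Priors on projection subspaces appear in \citet{TZG}. The closest result in
growing dimension is that of \citet{OBL}. They combine a Gaussian process with
a Haar rotation, for one isotropic component of smoothness $\alpha$ and
dimension $d$ on the unit ball. They retain the fixed-dimensional rate for
$p\lesssim n^{d/(2\alpha+d)}$, up to logarithms, and leave the optimality of
this growth open. For $\alpha\le1$ and $d\ge2$, Corollary~\ref{cor:free} allows
any polynomial growth. \citet{AB} and \citet{St} analyze Gibbs posteriors for
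sparse index models. For dense directions, their bounds contain the term
$\sqrt{p\log n/n}$.

It is known that prior mass alone controls a fractional posterior
\citep{WH,Zh,BPY} and does not control the ordinary posterior \citep{BSW}.
Theorem~\ref{thm:lower} shows that the two differ for the RoBART prior in a
correctly specified model. Our dimension-free prior-mass bound uses the
Gaussian shift from PAC-Bayesian margin theory \citep{LS}. The lower bound uses
a second-moment calculation of the kind familiar from soft covering \citep{Wy}
and the random energy model \citep{De}. It also uses the near independence of
periodic functions of distinct Gaussian projections, as in \citet{SZB}.

\section{MODEL}

\subsection{The RoBART prior}\label{sec:prior}

We use the prior from the contraction analysis of \citet{HJ}. Given
$x_1,\ldots,x_n\in\R^p$, let
\[
 Y_i=f(x_i)+\sigma\xi_i,\qquad \xi_i\stackrel{\rm iid}{\sim}N(0,1),\qquad
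 f(x)=\sum_{t=1}^Tg_t(Q_tx).
\]
The matrices $Q_t$ are independent and Haar distributed on $\SO(p)$. Given the
rotations, the regression trees $g_t$ are independent and are generated as
follows.

For each coordinate, $b_n$ cutpoints divide the range of
$Q_tx_1,\ldots,Q_tx_n$ into $b_n+1$ equal cells. A coordinate of zero range has
no cutpoints. A node at depth $j$ attempts a split with probability
$\nu^{j+1}$. It selects one of the $p$ coordinates uniformly. It then selects a
cutpoint uniformly among the admissible ones, which are those strictly inside
the interval left by its ancestors. If there is no attempt or no admissible
cutpoint, the node is a leaf. Ties go to the right, and leaves may be empty.
Leaf values are independent $N(0,\tau^2)$ variables, and $\sigma^2$ has an
independent inverse-gamma law. The constants $\nu\in(0,1)$, $\tau$, and the
inverse-gamma parameters are fixed.

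Write $\Pi_n(\cdot\mid Y^{(n)})$ for the posterior. Multiplying every $x_i$ by
the same positive number does not change the prior law of
$(f(x_1),\ldots,f(x_n))$.

\subsection{Two modifications}\label{sec:mod}

For fixed $\beta\in(0,1)$, the \emph{fractional posterior}
$\Pi_{n,\beta}(\cdot\mid Y^{(n)})$ combines the same prior with the $\beta$th
power of the likelihood.

For the \emph{hierarchical prior}, let $P_q$ be the orthogonal projection onto
$q$ leading eigenvectors of $n^{-1}\sum_ix_ix_i^\top$. Each tree independently
draws $(s_t,q_t)\in\{1,\ldots,p\}^2$ with probability proportional to
$n^{-s_tq_t}$. It uses $Q_tP_{q_t}x$ in place of $Q_tx$, also in forming its
grid, and it selects splitting coordinates uniformly from $\{1,\ldots,s_t\}$.
Everything else is unchanged. Write $\Pi_n^{\rm H}(\cdot\mid Y^{(n)})$ for the
ordinary posterior under this prior. Neither modification uses any knowledge
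of the truth.

\section{POSTERIOR CONTRACTION}

\subsection{Design, truth, and grid conditions}

Let $\E_0$ be expectation under $(f_0,\sigma_0)$ with the design fixed, and put
$\norm g_n^2=n^{-1}\sum_ig(x_i)^2$. Fix $A\ge1$, $\bar d\in\mathbb N$,
$\underline\alpha\in(0,1]$, and $\lambda,C_h,\sigma_0>0$. All other quantities
in the next two assumptions may vary with $n$.

\begin{assumption}[Design and additive truth]\label{ass:truth}
We have $2\le p\le n^A$, $1\le R\le T\le n^{1/4}$, and
$1\le\rho\le M_X\le n^A$. At every design point,
\[
 f_0(x_i)=\sum_{r=1}^Rh_{0r}(U_rx_i),\qquad
 \norm{x_i}_2\le M_X,\qquad \max_r\norm{U_rx_i}_\infty\le\rho .
\]
Here $U_r$ is a submatrix formed by $d_r\in\{1,\ldots,\bar d\}$ rows of an
element of $\SO(p)$. The function $h_{0r}:[-\rho,\rho]^{d_r}\to[-C_h,C_h]$
satisfies
\[
 |h_{0r}(u)-h_{0r}(v)|\le\lambda\sum_{j=1}^{d_r}|u_j-v_j|^{\alpha_{rj}},
 \qquad \alpha_{rj}\in[\underline\alpha,1].
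\]
\end{assumption}

The two radii are separated because they can differ greatly. Standard Gaussian
predictors with $p\ge\log n$, for example, have $M_X\asymp\sqrt p$ and
$\rho\asymp\sqrt{\log n}$. Let $\bar\alpha_r$ and $\alpha_{r,\min}$ be the
harmonic mean and the minimum of $(\alpha_{rj})_j$, and define
\[
 \eps_{n,r}=\Bigl(\frac{\rho^{d_r}\log n}{n}\Bigr)^{\bar\alpha_r/(2\bar\alpha_r+d_r)},
 \qquad \eps_n=\sum_{r=1}^R\eps_{n,r},\qquad
 K_{n,r}=\frac{n\eps_{n,r}^2}{\log n}.
\]

\begin{assumption}[Grid resolution]\label{ass:grid}
The grid size satisfies $\max_rK_{n,r}\le A(b_n+1)$ and $b_n\le n^A$.
\end{assumption}

This is condition (D2) of \citet{HJ}, up to constants. It holds for $b_n=n$
whenever $\eps_n\to0$. We do not assume their condition (D1), which bounds the
ranges of the active coordinates from below.

\subsection{Contraction rate}

\begin{theorem}[Posterior contraction in growing dimension]\label{thm:main}
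Suppose that Assumptions~\ref{ass:truth} and~\ref{ass:grid} hold and that
\[
 \eps_n^{\rm Ro}=\eps_n+p\sqrt{T\log n/n}\to0 .
\]
There is $M<\infty$, depending only on the fixed constants, such that
\[
 \E_0\Pi_n\bigl[\norm{f-f_0}_n+|\sigma-\sigma_0|>M\eps_n^{\rm Ro}
 \mid Y^{(n)}\bigr]\to0 .
\]
\end{theorem}

If $p$, $T$, $R$, and $\rho=M_X$ are fixed, then $\eps_n^{\rm Ro}\sim\eps_n$ and
we recover Theorem~1 of \citet{HJ}. Their rate persists whenever
$Tp^2\lesssim n\eps_n^2/\log n$. In particular, $T$ may increase slowly, so
that no bound on a fixed $R$ has to be known. The proof is in
Appendix~\ref{app:upper}.

\subsection{A lower bound for the same posterior}

Theorem~\ref{thm:main} counts every entry of every rotation. The next result
shows that this is not a defect of the proof.

\begin{theorem}[Posterior contraction lower bound for RoBART]\label{thm:lower}
Fix $T\ge1$. Let $n\le b_n\le n^A$ and $p\le n^A$, and let $k=k_n$ satisfy
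$\log^5n\le k\le\min\{p,\sqrt n\log^2n\}$. Put
\[
 \delta_n=\frac{k}{\sqrt n\log^2n}.
\]
For every sufficiently small fixed $a_0>0$, there are $c>0$ and designs with
$\norm{x_i}_2\le2\sqrt k$ and $\{x_{i1}:i\le n\}=\{0,1\}$ such that, for the
truth $f_0(x)=a_0\delta_ne_1^\top x$,
\[
 \E_0\Pi_n\bigl[\norm{f-f_0}_n\le c\delta_n\mid Y^{(n)}\bigr]\to0 .
\]
\end{theorem}

Taking $k=p$ matches the second term of Theorem~\ref{thm:main} up to
logarithms. When $p\ge\sqrt n\log^2n$, we can take $\delta_n=1$. The posterior
is then inconsistent at the fixed function $a_0e_1^\top x$, on a design
satisfying (D1).

To see the mechanism, take $k=p$ and ignore logarithms. The signal sits on
slightly fewer than $p$ replicated design points. Finding $e_1$ costs about $p$
in log prior mass, which is more than the signal can repay. A tree can instead
form slightly fewer than $p$ cells and use an oscillating function of a new
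rotated coordinate in each. Averaged over the rotation, these functions act as
Gaussian random effects, and their variance can be as large as $p^2/n$. They
explain the replicated points, while elsewhere they are hidden by a smaller
value of $\sigma$. The posterior therefore prefers forests that fit noise
throughout the design. Appendix~\ref{app:lower} gives the proof.

Call a rate \emph{valid} if the posterior contracts at that rate along every
sequence of designs and truths allowed by Assumption~\ref{ass:truth} with the
given parameters.

\begin{corollary}[Thresholds for ridge functions]\label{cor:ridge}
Let $R=d_1=\rho=1$ and $b_n=n$, and fix $T$ and $\alpha=\alpha_{11}$.
\begin{enumerate}
\item[(i)] Suppose $p^2\log n=o(n)$ and $p^{2+\alpha}\le nM_X^{2\alpha}$. The
second condition is automatic if $M_X\ge\sqrt p$. Then
$\eps_n+p\sqrt{\log n/n}$ is valid for $\Pi_n$, and no rate of smaller order
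than $(\eps_n+p/\sqrt n)/\log^2n$ is valid.
\item[(ii)] For any $M_X$, the rate $\eps_n$ is valid if
$p\lesssim(n/\log n)^{1/(4\alpha+2)}$, and it is not valid if
$p\ge n^{1/(4\alpha+2)}\log^3n$.
\end{enumerate}
\end{corollary}

\subsection{Minimax adaptation}

Define
\[
 \zeta_n=\min\Biggl\{\sqrt{\frac{Rp\log n}{n}},\
 \sum_{r=1}^R\Bigl(\frac{M_X^2\log n}{n}\Bigr)^{\alpha_{r,\min}/(2\alpha_{r,\min}+2)}
 \Biggr\},\qquad \eps_n^\star=\eps_n+\zeta_n .
\]

\begin{theorem}[Contraction of the modified posteriors]\label{thm:minimax}
Suppose that Assumptions~\ref{ass:truth} and~\ref{ass:grid} hold and that
$\eps_n^\star\to0$. Let $\widetilde\Pi_n$ be either
\textnormal{(a)} $\Pi_{n,\beta}$ with fixed $\beta\in(0,1)$, or
\textnormal{(b)} $\Pi_n^{\rm H}$ with $b_n\ge\sqrt n$.
There is $M<\infty$, depending only on the fixed constants, such that
\[
 \E_0\widetilde\Pi_n\bigl[\norm{f-f_0}_n+|\sigma-\sigma_0|>M\eps_n^\star
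 \mid Y^{(n)}\bigr]\to0 .
\]
\end{theorem}

Comparing the exponents in $\zeta_n$ and $\eps_n$ gives the following
consequence for designs in a fixed ball, the setting of \citet{HJ}.

\begin{corollary}[No cost of dimension]\label{cor:free}
Let $R$ and $M_X$ be fixed, and suppose that
$\sum_j\alpha_{rj}^{-1}\ge2/\alpha_{r,\min}$ for every $r$. This covers all
isotropic components with $d_r\ge2$. Then both posteriors in
Theorem~\ref{thm:minimax} contract at the rate $\eps_n$ for every $p\le n^A$.
\end{corollary}

A routine hypercube argument, given in Appendix~\ref{app:minimax}, shows that
$\eps_n^\star$ is optimal within a factor $\sqrt{\log n}$.

\begin{proposition}[Minimax benchmark]\label{prop:minimax}
Fix $R$, prescribe the dimensions, smoothness vectors, and radii in
Assumption~\ref{ass:truth}, and suppose $\eps_n^\star\to0$. There is $c>0$ such
that, for all large $n$ and some design,
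\[
 \inf_{\widehat f}\sup_{f_0}
 P_{f_0,\sigma_0}\bigl(\norm{\widehat f-f_0}_n\ge c\,\eps_n^\star/\sqrt{\log n}\bigr)\ge c ,
\]
where the supremum is over the truths allowed by Assumption~\ref{ass:truth}.
\end{proposition}

\section{DISCUSSION}

The RoBART prior has enough mass near the truth for near-minimax estimation
under any polynomial growth of $p$. Its posterior can nevertheless fail beyond
$p\approx\sqrt n$, because a tree pays too little for each new direction it
uses. Tempering, or charging for directions, corrects this.

Our upper and lower bounds differ by logarithmic factors, and we do not claim
sharpness in growing $T$ or $R$. For ridge functions in a fixed ball, we have
not determined the exact rate of the unmodified posterior when
$p\gg n^{1/(2+\alpha)}$. The designs in Theorem~\ref{thm:lower} contain
replicates, so the theorem does not decide what happens for independent
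Gaussian predictors. Convergence of samplers is not addressed.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bfseries Appendices}\end{center}

Throughout, $\ell=\log n$ and $n$ is sufficiently large. The constants $c,C>0$
depend only on fixed quantities and may change between occurrences. Rescaling
the responses changes only those quantities, so we take $\sigma_0=1$. Let
$\theta$ collect all parameters of the forest and the noise, let $\PP_n$ be
their prior, and let $K_+$ be the total number of leaves. The likelihood ratio
to the truth is
\begin{equation}\label{eq:LR}
 \Lambda(\theta)=\sigma^{-n}
 \exp\Bigl\{\frac{\norm\xi_2^2}{2}-\frac{\norm{\xi-\Delta_f}_2^2}{2\sigma^2}\Bigr\},
 \qquad \Delta_f=\bigl(f(x_i)-f_0(x_i)\bigr)_{i\le n},
 \tag{LR}
\end{equation}
where $\xi_i=Y_i-f_0(x_i)$. Note that $\E_0\Lambda(\theta)=1$.

\section{Posterior Contraction in Growing Dimension}\label{app:upper}

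We first bound the local mass of both priors, and then control the likelihood
away from the truth. Assumptions~\ref{ass:truth} and~\ref{ass:grid} are in
force, with $b_n\ge\sqrt n$ for the hierarchical prior. Since
$\eps_n^\star\le\eps_n^{\rm Ro}$, we have $\eps_n^\star\to0$ in both theorems.
The definitions give
\begin{equation}\label{eq:K}
 (n/\ell)^{1/3}\le K_{n,r}=\prod_{j=1}^{d_r}\rho\,\eps_{n,r}^{-1/\alpha_{rj}}\le n ,
\end{equation}
and each factor in the product is at least one.

\subsection{Auxiliary results on trees}

Given $Q_t$, and $(s_t,q_t)$ if present, a tree is \emph{valid} if all its
splits use permitted coordinates and admissible cutpoints. The next lemma is
the calculation of \citet{HJ}, with the dependence on $p$ and $T$ kept.

\begin{lemma}[Tree prior]\label{lem:tree}
The following hold under either prior.
\begin{enumerate}
\item[(i)] Condition on $Q_t$ and $(s_t,q_t)$. Fix a valid tree with $K$
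leaves, depth $O(\ell)$, and leaf values $O(\sqrt\ell)$. With probability at
least $e^{-CK\ell}$, tree $t$ has the same splits and its leaf values are
within $n^{-3}$ of the given ones.
\item[(ii)] For $K\ge CT$, we have $\PP_n(K_+>K)\le\exp\{-cK\log(K/T)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a prescribed split at depth $j$ has probability at least
$\nu^{j+1}/(pb_n)\ge e^{-C\ell}$. A node is a leaf with probability at least
$1-\nu$. Each restriction on a leaf value has probability at least
$e^{-C\ell}$.

For (ii), consider a tree shape with $K_t$ leaves whose depths sum to $E$.
Kraft's equality and Jensen's inequality give $E\ge K_t\log_2K_t$. The sum of
$\text{depth}+1$ over its internal nodes is $E-K_t+1$, so its probability is at
most $\nu^{K_t\log_2K_t-K_t}$. By convexity, a forest shape with $j$ leaves has
probability at most $\nu^{j\log_2(j/T)-j}$. Listing the nodes in preorder shows
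that there are at most $4^j$ such shapes. Summing over $j>K$ proves the claim.
\end{proof}

For one rotated coordinate, let $\mpt(y)$ be the midpoint of the grid cell
containing $y$. If the range is zero, put $\mpt(y)=y$ and regard the cell width
as zero.

\begin{lemma}[Step functions on the grid]\label{lem:grid}
Suppose that the range is partitioned into $j$ intervals and that $\psi$ is
constant on each. Then $\psi\circ\mpt$ is computed on the range by a valid tree
in that coordinate, with at most $j$ leaves and depth at most
$\lceil\log_2j\rceil$.
\end{lemma}

\begin{proof}
The cells whose midpoints lie in one interval are consecutive. Thus at most
$j-1$ cutpoints are needed, and we arrange them in a balanced search tree.
\end{proof}

Admissibility involves only ancestors that split on the same coordinate. Trees
in distinct coordinates can therefore be attached below one another.

\subsection{Approximation from aligned rows}

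Fix a component and drop the index $r$. Call $W\in\R^{d\times p}$
\emph{$\eta$-aligned} with $U$ if, for some $\kappa>0$, the errors
$E_i=\norm{\kappa Wx_i-Ux_i}_2$ satisfy
\[
 n^{-1}\sum\nolimits_iE_i^2\le\eta^2,\qquad \max\nolimits_iE_i\le(b_n+1)\eta .
\]
The factor $\kappa$ may be large, so $W$ need not be close to $U$. Let $W_t$
consist of the first $d$ rows of $Q_t$ under the original prior, and of
$Q_tP_{q_t}$ under the hierarchical prior. Let $\mathcal A_t(\eta)$ be the
event that $W_t$ is $\eta$-aligned with $U$. Under the hierarchical prior, this
event also requires $s_t=d$.

\begin{lemma}[Approximation]\label{lem:approx}
Let $\eta\le1$. On $\mathcal A_t(\eta)$ there is a valid tree with at most
$CK_{n,r}$ leaves, depth $O(\ell)$, and leaf values in $[-C_h,C_h]$, whose
empirical distance from $h_{0r}(U\cdot)$ is at most
$C(\eps_{n,r}+\eta^{\alpha_{\min}})$.
\end{lemma}

\begin{proof}
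Put $\eps=\eps_{n,r}$ and $y_i=\kappa W_tx_i$. The grid of the points $y_i$ is
$\kappa$ times the grid of the points $W_tx_i$, so we may build the tree on the
$y_i$. Each of their coordinates has range at most $2\rho+2(b_n+1)\eta$. By
Assumption~\ref{ass:grid} and \eqref{eq:K}, the cell width in coordinate $j$ is
at most $2A\eps^{1/\alpha_j}+2\eta$.

Divide $[-\rho,\rho]$ into $\lceil2\rho\eps^{-1/\alpha_j}\rceil$ equal
intervals. Let $\psi_j$ clip its argument to $[-\rho,\rho]$ and return the
center of the interval containing the result. Clipping does not increase the
distance to $(Ux_i)_j$. Hence
\[
 |\psi_j(\mpt(y_{ij}))-(Ux_i)_j|\le C\eps^{1/\alpha_j}+\eta+E_i .
\]
By Lemma~\ref{lem:grid}, the function
$y\mapsto h_{0r}\{(\psi_j(\mpt(y_j)))_{j\le d}\}$ is a valid tree with at most
$3^dK_{n,r}$ leaves and depth $O(\ell)$. Its error at $x_i$ is at most
$C\sum_j(\eps+\eta^{\alpha_j}+E_i^{\alpha_j})$. Finally,
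$n^{-1}\sum_iE_i^{2\alpha_j}\le\eta^{2\alpha_j}$ by Jensen's inequality.
\end{proof}

\begin{lemma}[Prior mass of aligned rows]\label{lem:align}
For $n^{-1/\underline\alpha}\le\eta\le1$ and either prior,
\[
 -\log\PP_n\{\mathcal A_t(\eta)\}\le C\min\{p,M_X^2/\eta^2\}\,\ell .
\]
\end{lemma}

\begin{proof}
Let $V$ consist of the first $d$ rows of $Q_t$.

\medskip\noindent\textbf{The bound in terms of $p$.}
The set of possible values of $V$ contains $U$ and lies in a Frobenius ball of
radius $\sqrt d$. It is covered by $(1+2\sqrt d/\iota)^{dp}$ balls of radius
$\iota$ centered in the set. Right multiplication by $\SO(p)$ is transitive on
the set and preserves both distances and the law of $V$. All these balls
therefore have the same probability as the ball centered at $U$. Take
$\iota=\eta/M_X$ and $\kappa=1$. Under the hierarchical prior, also require
$(s_t,q_t)=(d,p)$. Any pair $(s,q)$ has probability at least $n^{-sq}$, so the
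bound $Cp\ell$ follows.

Since $M_X/\eta\ge1$, this settles the case $p=d$. For $d<p$, invariance lets
us write $V=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where
$\Gamma\in\R^{d\times p}$ has independent standard normal entries.

\medskip\noindent\textbf{The dimension-free bound for the original prior.}
Let $\mathcal E$ be the set of $\Xi\in\R^{d\times p}$ satisfying
\begin{gather*}
 \norm{\Xi U^\top}_F\le C,\qquad \norm{\Xi\Xi^\top-pI}_F\le C\sqrt p,\\
 n^{-1}\sum\nolimits_i\norm{\Xi x_i}_2^2\le CM_X^2,\qquad
 \max\nolimits_i\norm{\Xi x_i}_2\le CM_X\sqrt\ell .
\end{gather*}
Markov's inequality and a Gaussian union bound give
$P(\Gamma\in\mathcal E)\ge1/2$ for large $C$. Because $\mathcal E=-\mathcal E$,
for every $z>0$,
\[
 P(\Gamma-zU\in\mathcal E)
 =e^{-dz^2/2}\,\E\bigl[\ind_{\mathcal E}(\Gamma)\cosh(z\langle\Gamma,U\rangle)\bigr]
 \ge\tfrac12e^{-dz^2/2}.
\]
If $\Gamma=zU+\Xi$ with $\Xi\in\mathcal E$, then
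$\Gamma\Gamma^\top=(z^2+p)(I+F)$, where
$\norm F_F\le C(z+\sqrt p)/(z^2+p)\le C/z$. With $\kappa=\sqrt{z^2+p}/z$ and
$z$ large, it follows that
\[
 \kappa V=(I+F)^{-1/2}(U+\Xi/z),\qquad E_i\le C(M_X+\norm{\Xi x_i}_2)/z .
\]
Take $z$ to be a large multiple of $M_X/\eta$. Assumption~\ref{ass:grid} and
\eqref{eq:K} give $b_n+1\ge\sqrt\ell$, so $V$ is $\eta$-aligned. The negative
log probability is at most $CM_X^2/\eta^2$.

\medskip\noindent\textbf{The dimension-free bound for the hierarchical prior.}
Put $q=\lceil4dM_X^2/\eta^2\rceil$ and $m=p-q$. If $m<d$, the bound in terms of
$p$ suffices. Otherwise require $(s_t,q_t)=(d,q)$. The matrix
$n^{-1}\sum_ix_ix_i^\top$ has trace at most $M_X^2$, so its $(q+1)$th
eigenvalue is at most $M_X^2/q$. Thus
\begin{equation}\label{eq:pca}
 n^{-1}\sum\nolimits_i\norm{U(I-P_q)x_i}_2^2\le dM_X^2/q\le\eta^2/4 .
\end{equation}
In the eigenbasis, write $\Gamma=(\Gamma_1,\Gamma_2)$ and
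$U=(\widetilde U_1,\widetilde U_2)$, with $q$ columns in the first blocks. By
Bartlett's decomposition \citep{Mu}, $\Gamma_2\Gamma_2^\top=LL^\top$, where $L$
is lower triangular with independent entries, $L_{jj}^2\sim\chi^2_{m-j+1}$, and
$L_{jj'}\sim N(0,1)$ for $j'<j$.

Let $L_0$ be the Cholesky factor of
$(m+1)I-\widetilde U_1\widetilde U_1^\top$. This matrix has eigenvalues in
$[m,m+1]$. Hence the squared diagonal entries of $L_0$ lie in $[m,m+1]$, and
its other entries lie in $[-1,1]$. By Stirling's formula, the density of
$L_{jj}$ on $[\sqrt m-1/2,\sqrt m+1]$ is bounded below uniformly in $m\ge d$.
Put $\iota=c\eta/(M_X\sqrt p)$. With probability at least $(c\iota)^{dq+d^2}$,
all entries of $\Gamma_1-\widetilde U_1$ and $L-L_0$ are at most $\iota$ in
absolute value. On this event,
$\norm{\Gamma\Gamma^\top/(m+1)-I}_F\le C\sqrt p\,\iota$. For a small enough
constant in $\iota$, we obtain
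\[
 \norm{\sqrt{m+1}\,VP_q-UP_q}_F\le C\sqrt p\,\iota\le\eta/(2M_X).
\]
Take $\kappa=\sqrt{m+1}$. Then \eqref{eq:pca} gives
$n^{-1}\sum_iE_i^2\le\eta^2$, and so
$\max_iE_i\le\sqrt n\,\eta\le(b_n+1)\eta$. The total negative log probability
is at most $Cq\ell$.
\end{proof}

\subsection{A marginal likelihood lower bound}

\begin{lemma}\label{lem:denom}
Under either prior and for each fixed $\beta\in(0,1]$, with probability tending
to one,
\[
 \int\Lambda^\beta\,d\PP_n\ge\exp\{-C_1n(\eps_n^\star)^2\}.
\]
\end{lemma}

\begin{proof}
If the minimum defining $\zeta_n$ is its first term, put
$\eta_r=\eps_{n,r}^{1/\alpha_{r,\min}}$. Otherwise put
$\eta_r=(M_X^2\ell/n)^{1/(2\alpha_{r,\min}+2)}$, so that
$M_X^2\ell/\eta_r^2=n\eta_r^{2\alpha_{r,\min}}$. In both cases
$n^{-1/\underline\alpha}\le\eta_r\le1$, and
\[
 \sum_r\eta_r^{\alpha_{r,\min}}\le\eps_n^\star,\qquad
 \sum_r\min\{p,M_X^2/\eta_r^2\}\,\ell\le n\zeta_n^2 .
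\]
For $r\le R$, apply Lemmas~\ref{lem:align}, \ref{lem:approx},
and~\ref{lem:tree}(i) to tree $r$ and component $r$. For the other trees, apply
Lemma~\ref{lem:tree}(i) to a single leaf of value zero. By \eqref{eq:K},
$(T+\sum_rK_{n,r})\ell\le2n\eps_n^2$. Independence then shows that
\[
 \mathcal N=\{\norm{f-f_0}_n\le C\eps_n^\star,\ |\sigma-1|\le n^{-3}\}
\]
has prior mass at least $\exp\{-Cn(\eps_n^\star)^2\}$.

Let $Z$ be the prior average of $\log\Lambda$ over $\mathcal N$. Jensen's
inequality gives $\int\Lambda^\beta d\PP_n\ge\PP_n(\mathcal N)e^{\beta Z}$. By
\eqref{eq:LR}, $Z$ differs by $o_P(1)$ from the average of
$\sigma^{-2}(\xi^\top\Delta_f-\norm{\Delta_f}_2^2/2)$. This average is
Gaussian, with mean at least $-Cn(\eps_n^\star)^2$ and variance at most
$Cn(\eps_n^\star)^2$. Since $n(\eps_n^\star)^2\to\infty$, the claim follows.
\end{proof}

\subsection{Proofs of the upper bounds}

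Write $\varrho(\theta)=\norm{f-f_0}_n+|\sigma-1|$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
We use the standard argument for fractional posteriors \citep{BPY}. With
$v=\beta+(1-\beta)\sigma^2$, Gaussian integration gives
\[
 \E_0\Lambda^\beta=\Bigl(\frac{\sigma^{1-\beta}}{\sqrt v}\Bigr)^n
 \exp\Bigl\{-\frac{n\beta(1-\beta)\norm{f-f_0}_n^2}{2v}\Bigr\}.
\]
The function $\sigma^{1-\beta}/\sqrt v$ tends to zero at both ends of
$(0,\infty)$. Its only maximum is at $\sigma=1$, where it equals one and has
negative second derivative. Hence
$\E_0\Lambda^\beta\le\exp\{-cn\min(1,\varrho^2)\}$. The integral of
$\Lambda^\beta$ over $\{\varrho>M\eps_n^\star\}$ therefore has expectation at
most $\exp\{-cM^2n(\eps_n^\star)^2\}$. Choose $cM^2>C_1$ and apply
Lemma~\ref{lem:denom}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:minimax}(b)]
Under the original prior, put $\delta=\eps_n^{\rm Ro}$ and $N_{\rm dir}=Tp^2$.
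Under the hierarchical prior, put $\delta=\eps_n^\star$ and
$N_{\rm dir}=\sum_ts_tq_t$.

\medskip\noindent\textbf{The sieve.}
For a large constant $C_2$, let
\[
 \bar K=\lceil C_2n\delta^2/\ell\rceil,\qquad
 \Theta_n=\{K_+\le\bar K,\ N_{\rm dir}\le\bar K\}.
\]
By \eqref{eq:K}, $Tn^{1/13}\le\bar K\le n$. Lemma~\ref{lem:tree}(ii) gives
$\PP_n(K_+>\bar K)\le e^{-c\bar K\ell}$. Under the original prior,
$N_{\rm dir}\le\bar K$ by the definition of $\delta$. Under the hierarchical
prior, the mean of $n^{s_tq_t/2}$ is at most
$n\sum_{s,q\ge1}n^{-sq/2}\le n$, so
$\PP_n(N_{\rm dir}>\bar K)\le n^{T-\bar K/2}$. For large $C_2$, we obtain
$\PP_n(\Theta_n^c)\le e^{-(C_1+1)n\delta^2}$. By Lemma~\ref{lem:denom} and
$\E_0\Lambda=1$, the posterior mass of $\Theta_n^c$ tends to zero in
probability.

\medskip\noindent\textbf{Routing maps.}
On $\Theta_n$ there are at most $4^{\bar K+1}p^{\bar K+2T}$ choices of shapes,
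splitting coordinates, and pairs $(s_t,q_t)$. Given these, the leaf assignments
are determined by at most $n\bar K$ inequalities. The inequalities are linear
in the thresholds and in $N_{\rm dir}$ directional parameters, which are at
most $2\bar K$ real variables in all. By Sauer's lemma, they have at most
$(n\bar K+1)^{2\bar K}$ joint outcomes. Consequently $\Delta_f$ lies in one of
at most $e^{C\bar K\ell}$ fixed subspaces of dimension at most $\bar K+1$.

Apply $P(\chi_j^2>x)\le2^{j/2}e^{-x/4}$ to the projections of $\xi$ on these
subspaces. With probability tending to one,
$(\xi^\top\Delta_f)^2\le Cn\delta^2\norm{\Delta_f}_2^2$ on all of $\Theta_n$.
Put $S=\norm{\xi-\Delta_f}_2^2/n$ and $S_0=\norm\xi_2^2/n$. With probability
tending to one, we then have
\begin{equation}\label{eq:S}
 |S_0-1|\le\delta,\qquad
 S\ge S_0+\tfrac12\norm{f-f_0}_n^2-C\delta^2\quad\text{on }\Theta_n .
\end{equation}

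\medskip\noindent\textbf{Contraction.}
Let $\Psi(x)=x-1-\log x\ge0$. By \eqref{eq:LR},
\[
 -\tfrac2n\log\Lambda=\Psi(S/\sigma^2)+\log(S/S_0)-\Psi(S_0).
\]
Suppose that \eqref{eq:S} holds, $\theta\in\Theta_n$, and
$\Lambda(\theta)\ge e^{-(C_1+1)n\delta^2}$. Then
$\Psi(S/\sigma^2)+\log(S/S_0)\le C\delta^2$, so $S\le S_0+C\delta^2$. By
\eqref{eq:S}, $\norm{f-f_0}_n\le C\delta$ and $|S-S_0|\le C\delta^2$. It
follows that $\Psi(S/\sigma^2)\le C\delta^2$, which gives
$|\sigma-1|\le C\delta$. Thus $\Lambda<e^{-(C_1+1)n\delta^2}$ on
$\Theta_n\cap\{\varrho>M\delta\}$ for large $M$. Lemma~\ref{lem:denom}
completes the proof.
\end{proof}

\section{Posterior Contraction Lower Bound for RoBART}\label{app:lower}

Let $\varphi_s$ be the $N(0,s^2)$ density and $\varphi=\varphi_1$. We use the
spherical cap bound \citep{Ba}: if $w$ is uniform on the unit sphere of $\R^j$
and $\norm e_2\le1$, then
\begin{equation}\label{eq:cap}
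 P(|w^\top e|>x)\le2e^{-jx^2/2},\qquad x>0 .
\end{equation}

\begin{lemma}[Wrapped Gaussians]\label{lem:wrap}
Let $X$ be Gaussian in $\R^j$, $j\le2$, with any mean and with covariance
$\Sigma\succeq(\ell/2)I$. The density of $X$ modulo $\Z^j$ is $1+O(n^{-9})$,
uniformly. In particular, for $h=\ell^{-1/2}$ and $s^2\ge1/2$,
\[
 h\sum\nolimits_{v\in h\Z}\varphi_s(v-y)=1+O(n^{-9})\quad\text{uniformly in }y .
\]
\end{lemma}

\begin{proof}
The Fourier coefficient at $\omega\in\Z^j$ has modulus
$e^{-2\pi^2\omega^\top\Sigma\omega}\le n^{-\pi^2\norm\omega_2^2}$. Sum over
$\omega\ne0$. The displayed sum is the density at zero of $N(y/h,s^2/h^2)$
modulo one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw the design at random, bound the integrated likelihood near the truth
from above, and bound the marginal likelihood from below.

\medskip\noindent\textbf{Construction of the design.}
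Let $B=10^5$ and $a_0\le10^{-3}$, and set
\[
 a=a_0\delta_n,\quad J=\lceil k/\ell^4\rceil,\quad
 G=\lceil k/\sqrt\ell\rceil,\quad m=\lceil B/a^2\rceil,\quad u=\sqrt{p/k}.
\]
The conditions on $k$ imply
\begin{equation}\label{eq:scales}
\begin{gathered}
 J\ge\ell,\qquad J\ell^3=o(G),\qquad G=o(k),\qquad Gm=o(n),\\
 na^2\le a_0^2Jp,\qquad B\le ma^2\le2B,\qquad Ba^2\le1 .
\end{gathered}
\end{equation}
The design has $N=n-G(m-1)$ distinct points, called sites. For the rest of the
proof, $i$ indexes sites. The first $G$ sites are \emph{heavy} and carry $m$
observations each. The others are \emph{light} and carry one. Put
\[
 x_i=(u\ind\{i\le G\},z_i),\qquad z_i\stackrel{\rm iid}{\sim}N(0,I_{p-1}),
 \qquad f_0(x_i)=a\ind\{i\le G\}.
\]
At the end we divide the design by $u$, which does not change the posterior of
the fitted values. Let $\PP$ and $\E$ refer to the joint law of the design and
the responses. These two are independent. Write $\bar Y_i$ and $\bar\xi_i$ for
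the average response and average noise at a heavy site.

For almost every choice of rotations, all coordinates have positive range. The
admissible grid indices at a node then depend only on the indices used by its
ancestors. Record each tree by its shape, splitting coordinates, grid indices,
and leaf values. In this parameterization $\PP_n$ does not depend on the
design, and the trees are independent of the rotations. We may therefore
exchange $\E$ with integration against $\PP_n$.

\medskip\noindent\textbf{The integrated likelihood near the truth.}
We show that there is a fixed $\gamma>0$ such that, with probability tending to
one,
\begin{equation}\label{eq:num}
 \int_{\{\norm{f-f_0}_n\le\gamma a\}}\Lambda\,d\PP_n\le e^{-100G}.
\end{equation}

Let $H_\theta$ be the orthogonal projection onto the span of all rows of
$Q_1,\ldots,Q_T$ that are used in a split. Define
\[
 \Theta^\circ=\{K_+\le G,\ u^2\norm{H_\theta e_1}_2^2\le1/2\}.
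\]
Given the trees, the law of this span is invariant under rotations. Given also
its dimension $j\le G$, the variable $\norm{H_\theta e_1}_2^2$ has the law of
$\sum_{l\le j}g_l^2/\sum_{l\le p}g_l^2$ for independent standard normal $g_l$.
It exceeds $k/(2p)$ with probability at most
$P(\chi_G^2>k/4)+P(\chi_p^2<p/2)\le e^{-ck}$. Together with
Lemma~\ref{lem:tree}(ii) and $G=o(k)$, this gives
\begin{equation}\label{eq:num1}
 1-\PP_n(\Theta^\circ)\le e^{-BG}.
\end{equation}

Fix $\theta\in\Theta^\circ$. Let $\mathcal E_\theta$ be the event, determined
by the design, that $f(x_i)\ge a/2$ holds at $G/2$ or more heavy sites and at
no more than $4\gamma^2n$ light sites. Let $\PP'$ be the law of the design with
every first coordinate set to zero. Under $\PP'$ the sites are independent and
identically distributed, and the grid is a symmetric function of them. Hence
$(f(x_i))_{i\le N}$ is exchangeable. On $\mathcal E_\theta$, the number of
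sites with $f(x_i)\ge a/2$ is at most $4\gamma^2n+G\le5\gamma^2N$. Conditioning
on this number, we obtain for small $\gamma$ that
\[
 \PP'(\mathcal E_\theta)\le2^G(5\gamma^2)^{G/2}.
\]
The event $\mathcal E_\theta$, including the cutpoints it involves, depends
only on $(H_\theta x_i)_{i\le N}$. Put $y=H_\theta e_1$. Under $\PP'$, each
$H_\theta x_i$ is centered Gaussian with covariance $I-yy^\top$ on the range of
$H_\theta$. Under $\PP$, the heavy sites are shifted by $uy$. The squared
Mahalanobis length of this shift is $u^2\norm y_2^2/(1-\norm y_2^2)\le1$. The
likelihood ratio of the projected designs thus has second moment at most $e^G$
under $\PP'$. By the Cauchy--Schwarz inequality, for small enough fixed
$\gamma$,
\begin{equation}\label{eq:num2}
 \PP(\mathcal E_\theta)\le\{e^G\PP'(\mathcal E_\theta)\}^{1/2}\le e^{-BG}.
\end{equation}

Let $\Omega$ be the event that $\norm\xi_2^2\le2n$ and that at most $G/4$ heavy
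sites have $\bar Y_i<3a/4$. Each heavy site has this property independently,
with probability at most $e^{-B/32}$. Thus $\PP(\Omega)\to1$.

Now fix a design and a $\theta$ such that $\norm{f-f_0}_n\le\gamma a$ and
$\mathcal E_\theta$ fails. The norm bound implies the condition on light sites.
Hence more than $G/2$ heavy sites have $f(x_i)<a/2$. On $\Omega$, at least
$G/4$ heavy sites therefore have $\bar Y_i-f(x_i)>a/4$. If $\sigma\le2$, this
has probability at most $2^Ge^{-BG/512}$ under $P_{f,\sigma}$. If $\sigma>2$,
then $P_{f,\sigma}(\Omega)\le P(\chi_n^2\le n/2)\le e^{-cn}$, because a
noncentral chi-square variable dominates a central one. In both cases,
\[
 \E_0[\ind_\Omega\Lambda(\theta)]=P_{f,\sigma}(\Omega)\le e^{-190G}.
\]
For all other designs and parameters, use $\E_0\Lambda=1$ with \eqref{eq:num1}
and \eqref{eq:num2}. The left side of \eqref{eq:num}, multiplied by
$\ind_\Omega$, then has expectation at most $3e^{-190G}$. Markov's inequality
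proves \eqref{eq:num}.

\medskip\noindent\textbf{Random effects that are hidden by the noise scale.}
Put $s^2=1-a^2$, $h=\ell^{-1/2}$, and $D=10\sqrt\ell$. Let $\mu$ be the
probability mass function on $h\Z\cap[-D,D]$ proportional to $\varphi$. By
Lemma~\ref{lem:wrap} and the Gaussian tail bound,
$\mu(v)=\{1+O(n^{-9})\}h\varphi(v)$ on its support, and
$\sum_v\mu(v)e^{v^2/4}\le2$. Let $\mathcal S=\{v:|v-1|\le B^{-1/2}\}$. As $\mu$
converges weakly to $N(0,1)$, we have $\mu(\mathcal S)\ge1/B$. Define the site
weights
\[
 F_i(v)=\frac{\varphi_s(Y_i-av)}{\varphi(Y_i)}\quad(i\text{ light}),\qquad
 F_i(v)=\frac{\ind\{v\in\mathcal S\}}{\mu(\mathcal S)}\quad(i\text{ heavy}).
\]
At a light site, $\E F_i(v)=1$ for every $v$. The identity
$\varphi(v)\varphi_s(y-av)=\varphi(y)\varphi_s(v-ay)$ and Lemma~\ref{lem:wrap}
show that, for every value of $Y_i$,
\begin{equation}\label{eq:F1}
 \sum\nolimits_v\mu(v)F_i(v)\le1+O(n^{-9}).
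\end{equation}
At a heavy site the sum equals one. At a light site we also have
$\E F_i(v)^2=(1-a^4)^{-1/2}\exp\{a^2v^2/(1+a^2)\}$, and Jensen's inequality
gives $\sum_v\mu(v)e^{a^2v^2}\le2^{4a^2}$. Therefore
\begin{equation}\label{eq:F2}
 \sum\nolimits_v\mu(v)\,\E F_i(v)^2\le
 \begin{cases}1+5a^2,&i\text{ light},\\ B,&i\text{ heavy}.\end{cases}
\end{equation}

Partition $[0,1)$ into intervals of lengths $\mu(v)$. Let $\phi(y)=v$ when the
fractional part of $\sqrt\ell\,y$ lies in the interval assigned to $v$. The
step function $\phi$ has $O(\ell^2)$ jumps in $[-D,D]$. Partition $\R$ into
intervals $I_1,\ldots,I_J$ of equal standard normal probability. For a rotation
$Q$ with first rows $w_0,w_1,\ldots,w_J$, define
\[
 v_Q(x)=\phi(w_j^\top x)\quad\text{if }w_0^\top x\in I_j,\qquad
 F(Q)=\prod_{i=1}^NF_i\{v_Q(x_i)\}.
\]
The function $v_Q$ does not involve the grid, so the factors of $F(Q)$ are
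independent.

Call $Q$ \emph{regular} if $|w_j^\top e_1|\le3\sqrt{\ell/p}$ for
$0\le j\le J$. By \eqref{eq:cap}, the Haar probability of this event tends to
one. The same holds conditionally on $w_0$, uniformly over $w_0$ that satisfy
the inequality for $j=0$. For regular $Q$, each $w_j^\top x_i$ is Gaussian with
mean at most $3/\ell^2$ in absolute value and variance in $[1-o(1),1]$. Its
density is at most $\{1+o(1)\}\varphi$ on $[-D,D]$, and it leaves that interval
with probability at most $n^{-10}$. In particular,
\begin{equation}\label{eq:cell}
 \PP(w_0^\top x_i\in I_j)\le2/J .
\end{equation}

\medskip\noindent\textbf{The second moment over rotations.}
Write $dQ$ for normalized Haar measure. We claim that
\begin{equation}\label{eq:second}
 \E\Bigl|\int_{\rm regular}F(Q)\,dQ-1\Bigr|\to0 .
\end{equation}
Let $Q,Q'$ be regular with the same first row $w_0$. Put
\[
 \mathcal B=\{1\le j\le J:|w_j^\top w_j'|>1/4\}.
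\]
The projection of $x_i$ on $\operatorname{span}(e_1,w_0)$ determines the
interval containing $w_0^\top x_i$. The projection on the orthogonal complement
is an independent standard Gaussian vector. For $j\ge1$, the rows $w_j,w_j'$
are orthogonal to $w_0$. By regularity, their projections on
$\operatorname{span}(e_1,w_0)$ have length $o(1)$. Conditionally on the first
projection of $x_i$, the pair $(w_j^\top x_i,w_j'^\top x_i)$ is therefore
Gaussian with variances $1-o(1)$ and covariance $w_j^\top w_j'+o(1)$.

Apply Lemma~\ref{lem:wrap} given $w_0^\top x_i\in I_j$. Each of $v_Q(x_i)$ and
$v_{Q'}(x_i)$ has mass function $\{1+O(n^{-9})\}\mu$. If $j\notin\mathcal B$,
their joint mass function is $\{1+O(n^{-9})\}\mu\otimes\mu$. The first fact
gives $\E F(Q)=1+o(1)$. For the second moment, use \eqref{eq:F1} when
$j\notin\mathcal B$. When $j\in\mathcal B$, use \eqref{eq:F2} and the
Cauchy--Schwarz inequality. With \eqref{eq:cell} and \eqref{eq:scales}, we get
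\begin{align*}
 \E\{F(Q)F(Q')\}
 &\le\{1+o(1)\}\Bigl(1+\frac{10a^2|\mathcal B|}{J}\Bigr)^{n}
 \Bigl(1+\frac{2B|\mathcal B|}{J}\Bigr)^{G}\\
 &\le\{1+o(1)\}\,e^{p|\mathcal B|/100}.
\end{align*}

Now draw $Q$ and $Q'$ independently from Haar measure conditioned on $w_0$.
Given $Q'$ and $w_0,\ldots,w_{j-1}$, the row $w_j$ is uniform on the unit
sphere of a subspace of dimension at least $p/2$. By \eqref{eq:cap}, the
conditional probability of $j\in\mathcal B$ is at most $2e^{-p/64}$. The mean
of $e^{p|\mathcal B|/100}$ is thus at most
\[
 (1+2e^{p/100-p/64})^J=1+o(1).
\]
Consequently the conditional Haar average of $F(Q)\ind\{Q\text{ regular}\}$
given $w_0$ has mean $1+o(1)$ and variance $o(1)$. This holds uniformly over
$|w_0^\top e_1|\le3\sqrt{\ell/p}$. Integrating over $w_0$ proves
\eqref{eq:second}.

\medskip\noindent\textbf{Realization on the cutpoint grid.}
Consider a site $i$ with $w_0^\top x_i\in I_j$. Call it \emph{ambiguous} if
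$w_0^\top x_i$ is within $2D/n$ of an endpoint of $I_j$, or if $w_j^\top x_i$
is within $2D/n$ of a jump of $\phi$ in $[-D,D]$. Let $\mathcal D_Q$ be the
event that at most $J\ell^2$ sites are ambiguous and that $|w_j^\top x_i|\le D$
for all $i$ and all $0\le j\le J$.

Fix a regular $Q$ and consider the probability law $F(Q)\,d\PP/\E F(Q)$. Under
it, each light $z_i$ has its original distribution. Each heavy $z_i$ has
density at most $2B$ with respect to its original distribution. Under $\PP$,
the density of $w_0^\top x_i$ is bounded, and so is the conditional density of
$w_j^\top x_i$ given $w_0^\top x_i\in I_j$. The expected number of ambiguous
sites under the new law is therefore $O\{(J+\ell^2)D\}=o(J\ell^2)$. Some
projection exceeds $D$ in absolute value with probability at most
$2Bn(J+1)n^{-10}$. Hence $\E\{F(Q)\ind_{\mathcal D_Q^c}\}\to0$ uniformly over
regular $Q$. By \eqref{eq:second}, with probability tending to one,
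\begin{equation}\label{eq:half}
 \int_{\rm regular}F(Q)\ind_{\mathcal D_Q}\,dQ\ge\tfrac12 .
\end{equation}

On $\mathcal D_Q$, the grid cells in the first $J+1$ coordinates have width at
most $2D/n$. Apply Lemma~\ref{lem:grid} to the index of the interval $I_j$
containing $w_0^\top x$. Below the leaf with index $j$, apply it to
$a\phi(w_j^\top x)$. The result is a valid tree with $O(J\ell^2)$ leaves, depth
$O(\ell)$, and values in $[-aD,aD]$. It equals $av_Q$ at every site that is not
ambiguous.

\medskip\noindent\textbf{A marginal likelihood lower bound.}
Let $X_{\rm h}\sim\chi^2_{Gm}$ be the sum of the squared noise variables at the
heavy sites. Put $Z_{\rm h}=-Gm\log s-a^2X_{\rm h}/(2s^2)$. With $x=a^2/s^2$,
\[
 \E Z_{\rm h}=-\tfrac12Gm\{x-\log(1+x)\}\ge-Gma^4\ge-2G,\qquad
 \operatorname{Var}(Z_{\rm h})=\tfrac12Gmx^2=O(G).
\]
With probability tending to one, we therefore have
\[
 Z_{\rm h}\ge-3G,\qquad \sum_{i\le G}m\bar\xi_i^{\,2}\le2G,\qquad
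 \max_{i\le G}m\bar\xi_i^{\,2}\le4\ell,\qquad \norm\xi_\infty^2\le4\ell .
\]
We work on this event. Let $\Lambda_Q$ be the likelihood ratio at the mean
$av_Q$ and the noise scale $s$. Its factor at a light site is
$F_i\{v_Q(x_i)\}$. If $F(Q)>0$, then $r_i=a\{1-v_Q(x_i)\}$ satisfies
$mr_i^2\le2$ at every heavy site. The heavy sites then contribute
\[
 Z_{\rm h}-\frac1{2s^2}\sum_{i\le G}m(2\bar\xi_ir_i+r_i^2)
 \ge-3G-\sum_{i\le G}(m\bar\xi_i^{\,2}+4)\ge-9G
\]
to $\log\Lambda_Q$. Each heavy factor of $F(Q)$ is at most $B$, so
\[
 \Lambda_Q\ge e^{-9G}B^{-G}F(Q)\ge e^{-21G}F(Q).
\]

Changing the mean at one site within $[-aD,aD]$ changes the log likelihood by
$O(\ell)$; at heavy sites this uses $ma^2\le2B$. On $\mathcal D_Q$, replacing
$av_Q$ by the tree constructed above thus changes it by $O(J\ell^3)$. Take this
tree as the first tree, and let each of the others be a single leaf of value
zero. Perturbing all leaf values and $\sigma$ by at most $n^{-3}$ changes the
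log likelihood by $o(1)$. By Lemma~\ref{lem:tree}(i), this neighborhood has
prior mass at least $e^{-CJ\ell^3}$ given $Q_1=Q$. Integrating over $Q$ and
using \eqref{eq:half} and $J\ell^3=o(G)$, we find that, with probability
tending to one,
\begin{equation}\label{eq:den}
 \int\Lambda\,d\PP_n\ge\tfrac12e^{-21G-CJ\ell^3}\ge e^{-22G}.
\end{equation}

\medskip\noindent\textbf{Selection of a fixed design.}
By \eqref{eq:num} and \eqref{eq:den},
$\E\,\Pi_n[\norm{f-f_0}_n\le\gamma a\mid Y^{(n)}]\to0$. Since $p\ge\ell^5$, we
also have $\max_i\norm{x_i}_2\le2\sqrt p$ with probability tending to one. We
can therefore choose designs satisfying this bound along which
$\E_0\Pi_n[\norm{f-f_0}_n\le\gamma a\mid Y^{(n)}]\to0$. Dividing them by $u$
proves the theorem with $c=\gamma a_0$.
\end{proof}

\section{The Minimax Benchmark and the Ridge Thresholds}\label{app:minimax}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
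We use Assouad's method \citep{Ts}. Spread the observations as evenly as
possible over $q\le n$ sites, and put $a=c_0\sqrt{q/n}$ for a small constant
$c_0$. Suppose that every vector in $\{-a,a\}^q$ is the restriction of an
allowed truth. Under independent uniform signs, any estimator gets each sign
wrong with probability at least $c$, since $a^2\lceil n/q\rceil$ is bounded.
The proportion of wrong signs is then at least $c/2$ with probability at least
$c/2$. On that event the empirical error is at least a constant times
$\sqrt{q/n}$.

Because $R$ is fixed, it suffices to give the following two constructions for
each component, with all other components set to zero. We drop the index $r$.

\medskip\noindent\textbf{The component function.}
Put $\eps=(\rho^d/n)^{\bar\alpha/(2\bar\alpha+d)}\ge\eps_{n,r}/\sqrt\ell$. Take
a regular product grid in $[0,\rho/\sqrt d]^d\times\{0\}^{p-d}$, with
$\lceil\rho\eps^{-1/\alpha_j}\rceil$ points in coordinate $j$. It has
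$q\asymp n\eps^2=o(n)$ sites. They are $c\eps$-separated in the metric
$\sum_j|u_j-v_j|^{\alpha_j}$. For small $c_0$, Lipschitz extension in this
metric followed by truncation realizes every sign vector.

\medskip\noindent\textbf{The direction.}
If $p\le2\bar d$, then $\zeta_n\lesssim\eps_n$ and nothing more is needed.
Otherwise put $\alpha=\alpha_{\min}$ and
\[
 q=\bigl\lfloor\min\{p/2,(nM_X^{2\alpha})^{1/(1+\alpha)}\}\bigr\rfloor,\qquad
 \kappa=\min\{1,M_X/\sqrt q\}.
\]
Then $q/n\asymp\min\{p/n,(M_X^2/n)^{\alpha/(1+\alpha)}\}\to0$. Use the sites
$\kappa\sqrt q\,e_j$ for $j\le q$. For $\omega\in\{-1,1\}^q$, let the row of
smoothness $\alpha$ be $(\omega/\sqrt q,0)$. Choose the other active rows of
every component among $e_{q+1},\ldots,e_p$. As a function of the coordinate of
smoothness $\alpha$, let the component be $a\max\{-1,\min(1,y/\kappa)\}$. It
takes the value $a\omega_j$ at site $j$, and its H\"older constant is at most
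$2a\kappa^{-\alpha}\le2c_0$.

The largest value of $\sqrt{q/n}$ over these constructions is at least
$c\,\eps_n^\star/\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
The positive statements follow from Theorem~\ref{thm:main}.

For the negative statements, let $k$ be as in Theorem~\ref{thm:lower}, with
$k^{2+\alpha}\le nM_X^{2\alpha}$. Multiply the design of that theorem by
$\kappa=\min\{1,M_X/(2\sqrt k)\}$, and use the ridge profile
\[
 h_{01}(y)=a_0\delta_n\min\{1,\max(y,0)/\kappa\}.
\]
The law of the responses and the posterior of the fitted values are unchanged.
The design now has radius at most $M_X$. The H\"older constant of $h_{01}$ is at
most $a_0\delta_n\kappa^{-\alpha}\le2a_0$. Assumption~\ref{ass:truth} therefore
holds for small $a_0$, and no rate of smaller order than $k/(\sqrt n\,\ell^2)$
is valid.

For (ii), take $k=n^{1/(4\alpha+2)}\ell^3$, so that $\eps_n=o(\delta_n)$. For
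(i), take $k=p$ when $p\ge\ell^5$; for smaller $p$ we have
$p/\sqrt n\le\eps_n$. Finally, a valid rate is attained in probability by a
point estimator, namely the center of a nearly smallest ball of posterior mass
$1/2$ \citep[cf.][Theorem~2.5]{GGV}. Proposition~\ref{prop:minimax} thus
excludes every rate of smaller order than $\eps_n/\sqrt\ell$.
\end{proof}

\end{document}
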